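# Optimal Length Estimation from Repeated Samples: Sharp Confidence Radii under Heavy-Tailed and Skewed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictors of LLM output length can be trained on several generations of each prompt. Wang et al. (2026) analyze this practice in a $d$-dimensional linear model with $N$ prompts, $r$ generations per prompt, and symmetric noise whose $(1+\epsilon)$-th moment is at most $v$. Their confidence radius grows with $N$, does not shrink with $r$, and requires $r\gtrsim\log N$. We show that the best radius that can be guaranteed over all designs, at confidence $1-\delta$, is

$$v^{\frac1{1+\epsilon}}\sqrt{\frac dr+\Big(\frac d\delta\Big)^{\frac{2}{(1+\epsilon)\lceil r/2\rceil}}-1}$$

up to absolute constants. This holds for every $r\ge1$, $N\ge d$ and $\delta\le1/4$, and an efficient estimator attains it. We then remove symmetry. The same radius is attainable for the conditional median of skewed noise, provided the mean absolute error grows quadratically around that median.

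## 1 Introduction

A serving system for a large language model (LLM) must reserve memory and order its requests before it knows how long the answers will be. It therefore relies on a learned length predictor. The training labels are noisy, since decoding one prompt twice gives two lengths and one may be far larger than the other. Wang et al. (2026) respond by generating $r$ answers for each of $N$ prompts and training on the median length.

Their main theorem concerns a linear model with features $\phi(x)\in\mathbb R^d$, a parameter with $\|\theta_*\|_2\le S$, and symmetric noise with $\mathbb E|\eta|^{1+\epsilon}\le v$. Let $V$ be the Gram matrix with ridge parameter $\lambda$. The theorem states that, with probability at least $1-\delta-4Ne^{-r/8}$, ridge regression on the medians satisfies

$$|\phi(x)^\top(\widehat\theta-\theta_*)|\le\beta\,\|\phi(x)\|_{V^{-1}}\quad\text{for all }x.\tag{1}$$

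With $\ell=\log(8N/\delta)$, the radius $\beta$ is $\sqrt\lambda S$ plus a term of order

$$v^{\frac1{1+\epsilon}}\,N^{\frac{1-\epsilon}{2(1+\epsilon)}}\sqrt{\ell^2+\ell d\log\Big(1+\frac N{\lambda d}\Big)}.\tag{2}$$

This leaves the value of repetition unresolved. The radius does not improve with $r$. At $r=16$, the value used in their experiments, the probability bound is vacuous for every $N\ge2$. Symmetry also excludes the one-sided tails that motivate the method. Other results for symmetric noise avoid the power of $N$, but they need either a number of repeats growing with $N$ (Zhong et al., 2021) or a well-spread design (Pensia et al., 2020; d'Orsi et al., 2021).

In this work, we determine the optimal radius in (1) for every number of repeats. *(i)* Under the assumptions of Wang et al., an efficient estimator attains the radius in the abstract, with $d$ replaced by the effective dimension. *(ii)* A second estimator attains it without symmetry. *(iii)* No estimator does better, by more than a constant factor, on all designs. We also remove $N$ from the guarantee for the original median estimator as soon as $r\ge3$.

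**Organization.** The estimators and their guarantees are in Section 2, and the lower bound is in Section 3. Section 4 discusses earlier work and Section 5 lists open questions. The proofs are in Appendix A.

## 2 Proposed Approach

We begin with two observations about median labels. After fixing the model, we treat symmetric noise and then skewed noise.

### 2.1 Key Observations

**The median gains moments but need not concentrate.** The median of $r$ samples is large only if $\lceil r/2\rceil$ of them are large. A finite moment of order $p$ thus becomes one of order $p\lceil r/2\rceil$ (Larsen et al., 2021). However, if the noise is uniform on $\{-1,1\}$ and $r$ is odd, the median has exactly the law of one sample. An optimal label must have the tails of a median and the $r^{-1/2}$ fluctuations of an average.

**The median is biased under skew.** Let $U$ be uniform on $[-1,1]$ and let $\eta=\max\{U,2U\}$, which has median zero. The sample median of $r$ copies of $\eta$ is at least that of the underlying copies of $U$, and is larger with positive probability. Its expectation is therefore positive for every $r$. Least squares retains this bias however many prompts it sees.

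### 2.2 Formulation: Linear Model with Repeated Samples

The features $\phi_i=\phi(x_i)$ are arbitrary and fixed. Random prompts are covered by conditioning, provided they are chosen before the lengths are generated. We observe

$$L_{i,j}=\phi_i^\top\theta_*+\eta_{i,j},\qquad i\le N,\quad j\le r,\qquad\|\theta_*\|_2\le S.$$

The $\eta_{i,j}$ are independent, and their law may depend on $i$ but not on $j$. The sample median $\bar L_i$ is the midpoint of the two middle values when $r$ is even.

Fix $\lambda\ge0$ such that $V=\lambda I+\sum_i\phi_i\phi_i^\top$ is invertible. Define the leverages and the effective dimension by

$$h_i=\|\phi_i\|_{V^{-1}}^2,\qquad D=\max\Big\{1,\sum_ih_i\Big\}\le\min\{d,N\}.$$

We state our results as $\|\widehat\theta-\theta_*\|_V\le\beta$. This implies (1), and is equivalent to it when the test features fill the unit ball.

**Assumption 1.** Each $\eta_{i,j}$ is symmetric about zero, and $\mathbb E|\eta_{i,j}|^p\le v$ for some $p\in(0,2]$ and $v>0$.

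The assumption of Wang et al. is the case $p=1+\epsilon>1$. Throughout, we write

$$\sigma=v^{1/p},\qquad\tau=(128v)^{1/p},\qquad k=\lceil r/2\rceil,\qquad q=pk,$$

so that $pr/2\le q\le2r$. The rate is

$$B_q(D,\delta)=\sqrt{\frac Dq+\Big(\frac D\delta\Big)^{2/q}-1}.\tag{3}$$

The constants $c,C,C_0>0$ depend only on a positive lower bound for $p$. In particular, they are absolute for $p\ge1$.

### 2.3 Estimation under Symmetric Noise

Let $\psi(t)=\max\{-1,\min\{1,t\}\}$. Let $H_T$ be the loss of Huber (1964), given by $H_T(0)=0$ and $H_T'(t)=T\psi(t/T)$. We label prompt $i$ with the midpoint $\widetilde L_i$ of the interval of solutions $t$ of

$$\sum_{j=1}^r\psi\big((L_{i,j}-t)/\tau\big)=0.$$

If $q\ge2$, we fit ridge regression, $\widehat\theta=V^{-1}\sum_i\widetilde L_i\phi_i$. For $p\ge1$ this covers every $r\ge3$. If $q<2$, the labels may have infinite variance, and we take

$$\widehat\theta\in\arg\min_\theta\ \frac\lambda2\|\theta\|_2^2+\sum_iH_T(\widetilde L_i-\phi_i^\top\theta),\qquad T=\tau\Big(\frac{2112D}\delta\Big)^{1/q}+8\sqrt\lambda S.\tag{4}$$

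**Theorem 1 (Radius under symmetric noise).** *Suppose Assumption 1 holds. For every design, every $r\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\widehat\theta-\theta_*\|_V\le C\sigma B_q(D,\delta)+\begin{cases}\sqrt\lambda S,&q\ge2,\\4\sqrt\lambda S,&q<2.\end{cases}$$

Repetition thus has two effects. It divides the variance term by $r$, and it multiplies the tail exponent by $\lceil r/2\rceil$. For $p=1+\epsilon$, the theorem has the following consequences.

- With one or two generations, $B_q$ is of order $(D/\delta)^{1/(1+\epsilon)}$.
- With three or more and fixed $\delta$, it is of order $\sqrt{D/r}$.
- With $r\gtrsim\log(D/\delta)$, it is of order $\sqrt{(D+\log(1/\delta))/r}$, as for Gaussian noise.

The label $\widetilde L_i$ uses the moment bound through $\tau$. The next result covers two labels that need no such knowledge. The interquartile mean of a sample is $2\int_{1/4}^{3/4}Q(s)\,ds$, where $Q$ is its empirical quantile function.

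**Proposition 1 (Labels without tuning).** *Under Assumption 1, each of the following holds with probability at least $1-\delta$.*

*(a) If $q\ge2$, ridge regression on the medians $\bar L_i$ satisfies*

$$\|\widehat\theta-\theta_*\|_V\le C\sigma\Big(\sqrt{D+\log(1/\delta)}+(D/\delta)^{1/q}\Big)+\sqrt\lambda S.$$

*(b) If $q'=p\lceil r/4\rceil\ge2$, ridge regression on the interquartile means satisfies*

$$\|\widehat\theta-\theta_*\|_V\le C\sigma B_{q'}(D,\delta)+\sqrt\lambda S.$$

Part (a) concerns the unchanged estimator of Wang et al. Part (b) matches Theorem 1 when $r\gtrsim\log(D/\delta)$.

### 2.4 Estimation under Skewed Noise

We now replace symmetry by a condition saying that a loss function identifies the target.

**Assumption 2.** We have $\mathbb E|\eta_{i,j}|^p\le v$ for some $p\in(0,2]$. For a known convex $1$-Lipschitz function $\rho$ and a known $\gamma\in(0,1]$,

$$\mathbb E[\rho(\eta_{i,j}-t)-\rho(\eta_{i,j})]\ge\gamma t^2/\tau\qquad\text{whenever }|t|\le\tau.$$

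For $\rho(t)=|t|$, this is quadratic growth of the conditional mean absolute error. Suppose the noise has median zero and density at least $f_0$ on $[-a,a]$, where $a\le\tau$. The left side is then at least $\int_0^{|t|}2f_0\min\{s,a\}\,ds$, so the condition holds with $\gamma=f_0a$. The pinball loss covers other quantiles in the same way. Assumption 1 is also a special case, with $\rho=H_\tau/\tau$ and $\gamma=1/5$, as one sees by integrating (12) below.

A Lipschitz loss penalizes large errors only linearly, whereas the norm $\|\cdot\|_V$ counts them quadratically. We supply the missing penalty through a weighted vote of the sample medians. A prompt votes only when the two candidates disagree on it by more than $\tau$, a scale at which the bias of its median is harmless.

For a sufficiently large constant $C_0$, set

$$R=\frac{C_0\sigma}\gamma B_q(D,\delta)+4\sqrt\lambda S,\qquad\mathcal L(\theta)=\frac1r\sum_{i,j}\rho(L_{i,j}-\phi_i^\top\theta).$$

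Writing $z_i=\phi_i^\top w$, define the score of $\theta$ against $\theta+w$ by

$$\begin{aligned}\Gamma(\theta,w)={}&\frac{2\tau}\gamma\big[\mathcal L(\theta+w)-\mathcal L(\theta)\big]+\lambda w^\top(\theta+w)\\&+\sum_i(|z_i|-\tau)_+^2\operatorname{sign}\Big(z_i\big(\phi_i^\top(\theta+w)-\bar L_i\big)\Big).\end{aligned}\tag{5}$$

Let $\mathcal C$ be the set of $\theta$ such that $\Gamma(\theta,w)>0$ for all $w$ with $\|w\|_V=R$.

**Theorem 2 (Radius without symmetry).** *Suppose Assumption 2 holds. Fix any design, $r\ge1$ and $\delta\in(0,1)$.*

*(a) With probability at least $1-\delta$, the set $\mathcal C$ contains $\theta_*$, and every $\widehat\theta\in\mathcal C$ satisfies $\|\widehat\theta-\theta_*\|_V\le2R$.*

*(b) Let $\mathcal I=\{i:h_iR^2>\tau^2\}$, and suppose $|\mathcal I|e^{-r}\le\delta/2$. With probability at least $1-\delta$, the convex program*

$$\min_\theta\ \frac{2\tau}\gamma\mathcal L(\theta)+\lambda\|\theta\|_2^2\quad\text{subject to}\quad|\phi_i^\top\theta-\bar L_i|\le\tau\ \text{ for }i\in\mathcal I\tag{6}$$

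*has a solution, and every solution satisfies $\|\widehat\theta-\theta_*\|_V\le R$.*

We do not have an efficient algorithm for part (a). Part (b) is efficient, and $|\mathcal I|\le\min\{N,DR^2/\tau^2\}$. Its condition therefore holds whenever $r\ge\log(2N/\delta)$, which includes the range $r\ge8\log(4N/\delta)$ of Wang et al.

## 3 Optimality and Comparisons

### 3.1 Lower Bound

**Theorem 3 (Matching lower bound).** *Let $N\ge d\ge1$, $r\ge1$, $\lambda\ge0$ and $\delta\in(0,1/4]$. Take $\phi_i=e_i$ for $i\le d$ and $\phi_i=0$ otherwise, and let $S$ be sufficiently large. For every estimator, there are a parameter with $\|\theta_*\|_2\le S$ and a noise law, common to all prompts, such that*

$$\mathbb P\big(\|\widehat\theta-\theta_*\|_V\ge c\sigma B_q(d,\delta)\big)>\delta.$$

*The law satisfies Assumption 1. It also satisfies Assumption 2 with $\rho=|\cdot|$ and $\gamma=1/5$.*

Take $\lambda=0$ and let $\theta_*$ range over $\mathbb R^d$. Theorems 1 and 3 show that the minimax radius over designs is of exact order $\sigma B_q(d,\delta)$. By Theorem 2, the same is true for the median of skewed noise, for any fixed $\gamma\le1/5$.

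### 3.2 Comparison with Median Supervision

**The guarantees.** Suppose the theorem of Wang et al. is not vacuous, so that $\delta'=\delta+4Ne^{-r/8}<1$. Then $\log(D/\delta')\le r/8$. At the same confidence $1-\delta'$, Theorem 1 gives the radius

$$C\sigma\sqrt{\frac{D+\log(1/\delta')}r}+\sqrt\lambda S.$$

For features in the unit ball, $\sum_ih_i\le\log\det(V/\lambda)\le d\log(1+N/(\lambda d))$. The stochastic term is therefore smaller than (2) by a factor of at least

$$c\,N^{\frac{1-\epsilon}{2(1+\epsilon)}}\sqrt{r\log(8N/\delta)}.$$

**The estimators.** No analysis of ridge regression on medians could give Theorem 1 or Theorem 2. The following examples, all with $\theta_*=0$, show why.

- On the design of Theorem 3, with noise uniform on $\{-\sigma,\sigma\}$ and $r$ odd, its error is $\sigma\sqrt{d/(1+\lambda)}$. This does not decrease with $r$.
- Let $r\le2$, $d=1$ and $\phi_i=1$. Let the noise equal $\pm\sigma N^{1/p}$ with probability $1/(2N)$ each, and zero otherwise. With probability bounded away from zero as $N\to\infty$, exactly one sample is nonzero. The error is then at least $\sigma N^{1/p}/(2\sqrt{N+\lambda})$.
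- With $d=1$, $\phi_i=1$ and the skewed noise of Section 2.1, its error grows like $\sqrt N$ for each fixed $r$, by the law of large numbers.

## 4 Related Work and More Discussions

**Medians of repeated observations.** The analysis of Wang et al. (2026) builds on the bandit analysis of Xue et al. (2023). Zhong et al. (2021) use a mean of medians to make symmetric noise bounded with high probability. This already removes the power of $N$, using polylogarithmically many repeats in $N/\delta$. Larsen et al. (2021) bound higher moments of a median by lower moments of one sample, and our Lemma 1 is a version of their bound. Puchkin et al. (2023) use the finite variance of medians in stochastic optimization.

**Regression with symmetric noise.** Pensia et al. (2020) and d'Orsi et al. (2021) prove Gaussian rates for Huber regression on fixed designs, under stability and spreadness conditions respectively. Applied to the pooled samples on the design of Theorem 3, these conditions force $r\gtrsim d$. Our treatment of $q<2$ follows their local strong convexity argument. It avoids design conditions by bounding the total leverage of the outliers.

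**Regression without symmetry.** When the target is the conditional mean, the optimal error from $n$ samples decays only as $n^{-\epsilon/(1+\epsilon)}$ (Sun et al., 2020). Tajdini et al. (2026) obtain the sharp dependence on dimension and confidence for random designs with four moments. For quantiles on fixed designs, Madrid Padilla and Chatterjee (2022) control errors $z_i$ in the weaker loss $\sum_i\min\{z_i^2,|z_i|\}$. That loss appears in the first step of our proof of Theorem 2, and the votes in (5) upgrade it to $\sum_iz_i^2$.

**More discussion.** Building an estimator from pairwise comparisons goes back to Le Cam and Birgé. In heavy-tailed regression, this idea underlies the tournaments of Lugosi and Mendelson (2020) and the sign-based estimator of Baraud and Maillard (2025). Our Lemma 3 is an inequality of Fuk–Nagaev type. Mollenhauer et al. (2025) apply such an inequality to ridge regression, with constants that depend on the moment order. Here that order grows with $r$, so we prove a version with absolute constants. The proof uses the small sub-Gaussian constant of a rare Bernoulli variable, a fact known from Kearns and Saul (1998).

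## 5 Conclusion

We have determined, up to constants, how the confidence radius of linear length estimation depends on the dimension, the confidence level, the moment order and the number of generations. The radius does not grow with the number of prompts, and symmetry can be replaced by quadratic growth of the loss.

Our lower bound is for the worst design, and particular designs may allow smaller radii. We leave open the optimal dependence on $\gamma$, an efficient version of Theorem 2(a) for small $r$, and the case of adaptively chosen prompts.

## A Theoretical Analysis

We prove the main results first and collect the lemmas in Section A.5. Except in Section A.4, we rescale so that $\tau=1$. Then $v=1/128$ and $\sigma$ is a constant. Unmarked norms are Euclidean or operator norms. Put $u_i=V^{-1/2}\phi_i$, so that

$$\sum_iu_iu_i^\top\preceq I,\qquad\|u_i\|^2=h_i\le1,\qquad\sum_ih_i\le D.$$

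Write $A=(D/\delta)^{2/q}$ and $B=B_q(D,\delta)$. Since $A-1\ge\log A$,

$$B^2\ge\frac{D+\log(1/\delta)}q.\tag{7}$$

If $\log(D/\delta)\le Cq$, then $A-1\le C'\log A$, and the reverse of (7) holds up to a constant.

For $q\ge2$ and $s\in(0,1]$, Bernoulli's inequality gives $As^{-2/q}-1\le(A-1)/s+2/(qs)$. Hence

$$B_q(D,s\delta)^2\le3B^2/s\qquad(q\ge2).\tag{8}$$

For $q<2$ we have $D/q>1/2$, and so

$$B^2\ge A/2\qquad(q<2).\tag{9}$$

Let $Y_i^{(m)}$ be the $m$-th largest of $|\eta_{i,1}|,\dots,|\eta_{i,r}|$, and let $Y_i=Y_i^{(k)}$. Put $\bar\eta_i=\bar L_i-\phi_i^\top\theta_*$. Lemma 1 gives

$$|\bar\eta_i|\le Y_i,\qquad\mathbb P(Y_i>1)\le\mathbb EY_i^q\le e^{-2k}\le\min\{e^{-q},e^{-r},1/4\}.\tag{10}$$

Finally, ridge regression on any labels $\phi_i^\top\theta_*+\xi_i$ satisfies

$$\|\widehat\theta-\theta_*\|_V=\Big\|\sum_i\xi_iu_i-\lambda V^{-1/2}\theta_*\Big\|\le\Big\|\sum_i\xi_iu_i\Big\|+\sqrt\lambda S.\tag{11}$$

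### A.1 Proof of Theorem 1

Let $\xi_i=\widetilde L_i-\phi_i^\top\theta_*$. It is the midpoint of the zero set of the nonincreasing function $t\mapsto\sum_j\psi(\eta_{i,j}-t)$. The $\xi_i$ are independent. They are symmetric because negating the noise negates the zero set.

If $t>Y_i+1$, at least $r-k+1$ summands equal $-1$, so the sum is at most $2k-2-r<0$. Arguing likewise for $t<-Y_i-1$, we get $|\xi_i|\le Y_i+1$.

**The case $q\ge2$.** Markov's inequality gives $\mathbb P(|\eta_{i,j}|>1/2)\le1/32$. By symmetry of the noise and monotonicity of $\psi$, for $t\ge0$,

$$-\mathbb E\psi(\eta_{i,j}-t)=\mathbb E[\psi(\eta_{i,j})-\psi(\eta_{i,j}-t)]\ge\tfrac{31}{32}\min\{t,\tfrac12\}.\tag{12}$$

For $0<t\le2$, this is at least $t/5$. Hoeffding's inequality then yields

$$\mathbb P(\xi_i\ge t)\le\mathbb P\Big(\sum_j\psi(\eta_{i,j}-t)\ge0\Big)\le e^{-rt^2/50}.$$

Decompose $\xi_i=\xi_i'+2\zeta_i$, where $\xi_i'=\xi_i\mathbf 1\{|\xi_i|\le2\}$. Both parts are symmetric.

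The first part satisfies $\mathbb P(|\xi_i'|\ge t)\le2e^{-rt^2/50}$ for all $t>0$. Therefore $\mathbb Ee^{s\xi_i'}\le e^{Cs^2/r}$ for all $s$ (Boucheron et al., 2013, Section 2.3). By Lemma 2 and (7), $\|\sum_i\xi_i'u_i\|\le CB$ with probability at least $1-\delta/2$.

The second part satisfies $|\zeta_i|\le Y_i\mathbf 1\{Y_i>1\}$. By (10), Lemma 3 and (8), $\|\sum_i\zeta_iu_i\|\le CB$ with probability at least $1-\delta/2$. Substituting both bounds into (11) proves this case.

**The case $q<2$.** We have $\mathbb E|\xi_i|^q\le2^q(\mathbb EY_i^q+1)\le8$. Let $O=\{i:|\xi_i|>T/2\}$. The variables $H_T'(\xi_i)$ are independent and centered, so

$$\mathbb E\Big\|\sum_iH_T'(\xi_i)u_i\Big\|^2\le8DT^{2-q},\qquad\mathbb E\sum_{i\in O}h_i\le32DT^{-q}.$$

By Markov's inequality, outside an event of probability at most $(2048+64)DT^{-q}\le\delta$,

$$\Big\|\sum_iH_T'(\xi_i)u_i\Big\|\le\frac T{16},\qquad\sum_{i\in O}h_i\le\frac12.$$

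Assume these bounds hold, and let $F$ be the objective in (4). Then $\|\nabla F(\theta_*)\|_{V^{-1}}\le T/16+\sqrt\lambda S\le3T/16$.

Take $w$ with $\|w\|_V=T/2$, and put $z_i=\phi_i^\top w$. Then $|z_i|\le\sqrt{h_i}\,T/2$. For $i\notin O$, both $\xi_i$ and $\xi_i-z_i$ lie in the quadratic region of $H_T$. For $i\in O$, we use only that $H_T'$ is nondecreasing. This gives

$$w^\top\big(\nabla F(\theta_*+w)-\nabla F(\theta_*)\big)\ge\lambda\|w\|^2+\sum_{i\notin O}z_i^2\ge\tfrac12\|w\|_V^2.$$

Hence $w^\top\nabla F(\theta_*+w)\ge(T/2)(T/4-3T/16)>0$ on the whole sphere. By convexity, $F$ has a minimizer, and all minimizers lie within distance $T/2$ of $\theta_*$. By (9), $T/2\le CB+4\sqrt\lambda S$. ∎

### A.2 Proof of Proposition 1

Take $m=k$ in part (a) and $m=\lceil r/4\rceil$ in part (b). The label error $\xi_i$ is a convex combination of order statistics of the noise with ranks between $m$ and $r-m+1$. Let $\xi_i'$ be the same statistic of the clipped variables $\psi(\eta_{i,j})$, and let $\zeta_i=\xi_i-\xi_i'$. Both are odd functions of the noise, so both are symmetric.

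Clipping preserves order. Lemma 1 therefore gives $|\zeta_i|\le Y_i^{(m)}\mathbf 1\{Y_i^{(m)}>1\}$, and Lemma 3 applies with exponent $pm$. Together with (8), it gives $\|\sum_i\zeta_iu_i\|\le CB_{pm}(D,\delta)$ with probability at least $1-\delta/2$.

In part (a), $|\xi_i'|\le1$, so Lemma 2 applies to $\sum_i\xi_i'u_i$ with $\kappa=1$. Also $B\le\sqrt D+(D/\delta)^{1/q}$.

In part (b), changing one clipped sample changes the empirical quantile function by at most $2/r$ in $L^1[0,1]$. It thus changes $\xi_i'$ by at most $4/r$. The bounded differences inequality gives $\mathbb Ee^{s\xi_i'}\le e^{2s^2/r}$, so Lemma 2 applies with $\kappa=4/r$.

Both claims now follow from (7) and (11). ∎

### A.3 Proof of Theorem 2

Throughout, $\|w\|_V=R$ and $z_i=\phi_i^\top w$. Thus $\sum_iz_i^2+\lambda\|w\|^2=R^2$ and $|z_i|\le\sqrt{h_i}R$. Moreover, $|\lambda w^\top\theta_*|\le\sqrt\lambda SR\le R^2/4$.

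**Step 1: the diameter of $\mathcal C$.** Suppose that $\theta$ and $\theta+aw$ both lie in $\mathcal C$, with $a\ge2$. Then $\Gamma(\theta,w)+\Gamma(\theta+aw,-w)>0$. We show that each of the three parts of this sum is nonpositive.

The loss part is a positive multiple of

$$\mathcal L(\theta+w)+\mathcal L(\theta+(a-1)w)-\mathcal L(\theta)-\mathcal L(\theta+aw),$$

which is nonpositive by convexity. The ridge part equals $-\lambda(a-2)\|w\|^2$. The vote of prompt $i$ contributes $(|z_i|-1)_+^2[g_i(1)-g_i(a-1)]$, where

$$g_i(s)=\operatorname{sign}\big(z_i(\phi_i^\top\theta-\bar L_i)+sz_i^2\big)$$

is nondecreasing. This is a contradiction, so $\mathcal C$ has diameter at most $2R$ for every data set. For part (a), it remains to show that $\theta_*\in\mathcal C$ with probability at least $1-\delta$.

**Step 2: the loss.** By Assumption 2 and convexity, for all real $t$,

$$\mathbb E[\rho(\eta_{i,j}-t)-\rho(\eta_{i,j})]\ge\gamma\min\{t^2,|t|\}.$$

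Apply Lemma 4 to the vectors $a_{i,j}=u_i$ and the $(1/r)$-Lipschitz functions $f_{i,j}(z)=[\rho(\eta_{i,j}-z)-\rho(\eta_{i,j})]/r$. To check its hypothesis, let $\varepsilon_{i,j}$ be independent signs and $s\in(0,1]$. By Lemma 2, with probability at least $1-s\delta/2$,

$$\Big\|\frac1r\sum_{i,j}\varepsilon_{i,j}u_i\Big\|^2\le\frac{2D+3\log(2/(s\delta))}r\le\frac{3(D+\log(2/\delta))}{rs}\le\frac{CB^2}s.$$

The uniform deviation of the loss is therefore at most $CRB$. If $C_0$ is large enough, then with probability at least $1-\delta/2$, for all $w$,

$$\frac2\gamma\big[\mathcal L(\theta_*+w)-\mathcal L(\theta_*)\big]\ge2\sum_i\min\{z_i^2,|z_i|\}-\frac{R^2}{16}.\tag{13}$$

**Step 3: the votes.** Define

$$\Lambda_i=\begin{cases}Y_i\mathbf 1\{Y_i>1\},&q\ge2,\\\min\{Y_i,R\}\mathbf 1\{Y_i>1\},&q<2.\end{cases}$$

At $\theta=\theta_*$, the sign in (5) is $\operatorname{sign}(z_i(z_i-\bar\eta_i))$, which equals $1$ if $|z_i|>Y_i$. If a vote has nonzero weight and its sign is not $1$, then $1<|z_i|\le\min\{Y_i,R\}\le\Lambda_i$. The sum of the votes is thus at least

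$$\sum_i(|z_i|-1)_+^2-2\sum_i\min\{z_i^2,\Lambda_i^2\}.$$

By (10), $\sum_i\mathbb E\min\{z_i^2,\Lambda_i^2\}\le\sum_iz_i^2\,\mathbb P(Y_i>1)\le R^2/4$.

The function $z\mapsto\min\{z^2,\Lambda_i^2\}$ is $2\Lambda_i$-Lipschitz. We check the hypothesis of Lemma 4 for $U=2\sum_i\varepsilon_i\Lambda_iu_i$ at level $\delta/2$.

- If $q\ge2$, it holds with $b=48\sqrt6\,B$, by (10), Lemma 3 and (8).
- If $q<2$, then $\mathbb E\|U\|^2\le4DR^{2-q}$. By Markov's inequality, it holds with $b^2=8DR^{2-q}/\delta$.

If $C_0$ is large enough, then $b\le R/256$ in both cases, using (9) in the second. With probability at least $1-\delta/2$, the sum of the votes is therefore, for all $w$, at least

$$\sum_i(|z_i|-1)_+^2-\frac{R^2}2-\frac{R^2}{16}.\tag{14}$$

**Step 4: part (a).** For every real $z$, we have $2\min\{z^2,|z|\}+(|z|-1)_+^2\ge z^2$. Adding (13), (14) and the ridge term gives

$$\Gamma(\theta_*,w)\ge\sum_iz_i^2+\lambda\|w\|^2-\frac{R^2}4-\frac{5R^2}8=\frac{R^2}8>0.$$

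Hence $\theta_*\in\mathcal C$ with probability at least $1-\delta$.

**Step 5: part (b).** By (10), with probability at least $1-\delta/2$ we have $|\bar\eta_i|\le1$ for all $i\in\mathcal I$. Assume that this event and (13) both hold. Then $\theta_*$ is feasible for (6).

Suppose $\theta_*+w$ is feasible too. Then $|z_i|\le2$ for $i\in\mathcal I$, while $|z_i|\le\sqrt{h_i}R\le1$ for $i\notin\mathcal I$. In both cases $2\min\{z_i^2,|z_i|\}\ge z_i^2$. By (13), the objective at $\theta_*+w$ exceeds its value at $\theta_*$ by at least $R^2-R^2/16-R^2/2>0$. The objective is convex and the feasible set is closed and convex. So a solution exists, and all solutions lie within distance $R$ of $\theta_*$. ∎

### A.4 Proof of Theorem 3

Since $V\succeq I$, it suffices to bound the Euclidean error from below. We use two constructions. In each, the noise law is fixed, so the prompts with $\phi_i=0$ carry no information.

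**Gaussian noise.** The law $\mathcal N(0,\sigma^2)$ satisfies Assumption 1 because $p\le2$. Its density exceeds $1/(5\sigma)$ on $[-\sigma,\sigma]$, so it also satisfies Assumption 2 with $\rho=|\cdot|$ and $\gamma=1/5$.

Give $\theta_*$ the prior $\mathcal N(0,\sigma^2I/r)$. The posterior is Gaussian with covariance $\sigma^2I/(2r)$. Among balls of a given radius, the one centered at the posterior mean has the largest posterior mass. For every estimator, the error averaged over the prior thus satisfies

$$\mathbb P(\|\widehat\theta-\theta_*\|\ge t)\ge\mathbb P\big(\sigma\|g\|/\sqrt{2r}\ge t\big),\qquad g\sim\mathcal N(0,I_d).$$

For a small absolute $c$ and all $\delta\le1/4$, standard Gaussian estimates give $\mathbb P(\|g\|^2\ge cd)\ge1/2\ge2\delta$ and $\mathbb P(g_1^2\ge c\log(1/\delta))\ge2\delta$. Using the larger threshold, the error is at least

$$c'\sigma\sqrt{(d+\log(1/\delta))/r}\tag{15}$$

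with probability at least $2\delta$. Choose $S$ so that the prior mass outside the ball of radius $S$ is less than $\delta$. Then some $\theta_*$ in that ball incurs the error (15) with probability greater than $\delta$.

**Rare large noise.** Suppose $(d/\delta)^{1/k}\ge32$. Set

$$\pi=4(4\delta/d)^{1/k}\le\tfrac12,\qquad t=(v/\pi)^{1/p}\ge16^{-1/p}\sigma(d/\delta)^{1/q}.$$

Let the noise equal $\pm t$ with probability $\pi/2$ each, and zero otherwise. Assumption 1 holds. Assumption 2 holds as well, because $\mathbb E[|\eta-s|-|\eta|]\ge(1-\pi)|s|\ge|s|/2$.

Draw $\theta_*$ uniformly from $\{0,t\}^d$, with $S\ge t\sqrt d$. For one coordinate, consider the outcome in which the first $k$ observations equal $t$ and the other $r-k$ equal $0$. Its probabilities under the two parameter values are

$$(\pi/2)^k(1-\pi)^{r-k}\qquad\text{and}\qquad(1-\pi)^k(\pi/2)^{r-k}.$$

Since $r-k\le k$, both are at least $(\pi/4)^k=4\delta/d$. The Bayes error for that coordinate is thus at least $2\delta/d$.

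The prior and the likelihood both factor over coordinates. The largest possible probability of recovering all of $\theta_*$ is therefore at most $(1-2\delta/d)^d\le e^{-2\delta}<1-\delta$. An estimate at distance less than $t/2$ would recover $\theta_*$ by rounding. Hence, for some $\theta_*$, the error is at least

$$t/2\ge c\sigma(d/\delta)^{1/q}\tag{16}$$

with probability greater than $\delta$.

**Combining the bounds.** If $(d/\delta)^{1/k}<32$, the reverse of (7) holds up to a constant, and (15) proves the theorem. Otherwise, $B_q(d,\delta)^2\le Cd/r+(d/\delta)^{2/q}$, and the larger of (15) and (16) proves it. ∎

### A.5 Useful Lemmas

**Lemma 1 (Moments of central order statistics).** *Suppose $\mathbb E|\eta_{i,j}|^p\le1/128$, and let $m$ be an integer with $r/4\le m\le r$. Then*

$$\mathbb P(Y_i^{(m)}>1)\le\mathbb E\big(Y_i^{(m)}\big)^{pm}\le e^{-2m}.$$

*Every order statistic of $\eta_{i,1},\dots,\eta_{i,r}$ with rank between $m$ and $r-m+1$ has absolute value at most $Y_i^{(m)}$.*

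*Proof.* We have $(Y_i^{(m)})^{pm}\le\sum_{|J|=m}\prod_{j\in J}|\eta_{i,j}|^p$. By independence, the expectation is at most $\binom rm128^{-m}\le(4e/128)^m\le e^{-2m}$. Markov's inequality gives the probability bound. For the last claim, at least $m$ samples lie at or above such an order statistic, and at least $m$ lie at or below it. Whatever its sign, at least $m$ samples are at least as large in absolute value. ∎

**Lemma 2 (Sub-Gaussian vectors; Hsu et al., 2012).** *Let $b_i$ be independent with $\mathbb Ee^{sb_i}\le e^{\kappa s^2/2}$ for all $s$. Let $a_i$ be fixed vectors and $\Sigma=\sum_ia_ia_i^\top$. For every $x>0$,*

$$\mathbb P\Big(\Big\|\sum_ib_ia_i\Big\|^2>\kappa\big(2\operatorname{tr}\Sigma+3\|\Sigma\|x\big)\Big)\le e^{-x}.$$

Their theorem has the threshold $\kappa(\operatorname{tr}\Sigma+2\sqrt{x\operatorname{tr}\Sigma^2}+2\|\Sigma\|x)$. This is no larger than ours, because $\operatorname{tr}\Sigma^2\le\|\Sigma\|\operatorname{tr}\Sigma$.

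**Lemma 3 (Rare heavy-tailed terms).** *Let $q\ge2$ be any real number. Let $\zeta_i$ be independent and symmetric, with $\mathbb P(\zeta_i\ne0)\le e^{-q}$ and $\mathbb E|\zeta_i|^q\le e^{-q}$. For every $\delta\in(0,1)$,*

$$\mathbb P\Big(\Big\|\sum_i\zeta_iu_i\Big\|>24B_q(D,\delta)\Big)\le\delta.$$

*Proof.* We factor each $\zeta_i$ into a rare sign and a magnitude. Let $b_i$ equal $\pm1$ with probability $e^{-q}/2$ each, and zero otherwise. Let $W_i\ge0$ satisfy $\mathbb P(W_i>t)=e^q\,\mathbb P(|\zeta_i|>t)$ for $t\ge0$. Take all these variables independent. Then $(b_iW_i)_i$ has the law of $(\zeta_i)_i$, and $\mathbb EW_i^q\le1$.

For $|s|\le q/2$,

$$\mathbb Ee^{sb_i}=1+e^{-q}(\cosh s-1)\le1+\tfrac12s^2e^{-q/2}\le e^{2s^2/q}.$$

For $|s|>q/2$, we have $\mathbb Ee^{sb_i}\le e^{|s|}\le e^{2s^2/q}$. So Lemma 2 applies conditionally on $W$, with $\kappa=4/q$ and $\Sigma=\sum_iW_i^2u_iu_i^\top$. It gives

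$$\Big\|\sum_ib_iW_iu_i\Big\|^2\le\frac4q\big(2\operatorname{tr}\Sigma+3\|\Sigma\|X\big),\tag{17}$$

where the least $X\ge0$ for which (17) holds satisfies $\mathbb P(X>x\mid W)\le e^{-x}$. We bound the two terms using $A=(D/\delta)^{2/q}$.

*The operator norm.* For a unit vector $y$, the weights $(u_i^\top y)^2$ sum to at most one, and the $i$-th is at most $h_i$. Jensen's inequality gives $\|\Sigma\|^{q/2}\le\sum_ih_iW_i^q$. A standard exponential variable has $s$-th moment at most $s^s$ for $s\ge1$. Hence

$$\mathbb E\|\Sigma\|^{q/2}\le D,\qquad\mathbb E(\|\Sigma\|X)^{q/2}\le D(q/2)^{q/2}.$$

With probability at least $1-3\delta$, we therefore have all three of

$$\|\Sigma\|\le A,\qquad\|\Sigma\|X\le\frac{qA}2,\qquad X\le\log\frac1\delta\le\frac q2\log A.$$

Considering $A\le2$ and $A>2$ separately, these imply

$$\|\Sigma\|X\le\tfrac q2A\min\{1,\log A\}\le q(A-1).\tag{18}$$

*The trace.* We have $\operatorname{tr}\Sigma=\sum_ih_iW_i^2$. By Minkowski's inequality, its $L^{q/2}$ norm is at most $D$. Thus $\operatorname{tr}\Sigma\le DA$ with probability at least $1-\delta$.

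For a second bound, put $M_i=\min\{h_iW_i^2,A\}$. Then $\sum_i\mathbb EM_i\le D$. The probability that $M_i\ne h_iW_i^2$ for some $i$ is at most $\sum_ih_i^{q/2}A^{-q/2}\le\delta$.

If $q\le4$, then $\sum_i\mathbb EM_i^2\le DA^{2-q/2}=\delta A^2$. Chebyshev's inequality gives $\sum_iM_i\le D+A$ with probability at least $1-\delta$.

If $q>4$, then $\sum_i\mathbb EM_i^2\le D$. Bennett's inequality (Boucheron et al., 2013, Theorem 2.9), with $t=3D+qA/2$, gives

$$\mathbb P\Big(\sum_i(M_i-\mathbb EM_i)\ge t\Big)\le\Big(\frac{eD}{tA}\Big)^{t/A}\le A^{-q/2}\le\delta.$$

In both cases, with probability at least $1-3\delta$,

$$\operatorname{tr}\Sigma\le\min\{DA,\ 4D+qA/2\}\le4D+q(A-1).\tag{19}$$

The last step uses the first entry of the minimum when $A\le2$, and the second otherwise.

By (17)–(19), the squared norm is at most $32B_q(D,\delta)^2$ with probability at least $1-6\delta$. Replace $\delta$ by $\delta/6$ and apply (8). Since $32\cdot18=24^2$, the lemma follows. ∎

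**Lemma 4 (Uniform deviations of Lipschitz sums).** *Let $(f_i,K_i)$ be finitely many independent pairs, where $f_i$ is a random $K_i$-Lipschitz function on $\mathbb R$, $f_i(0)=0$ and $\mathbb EK_i<\infty$. Let $a_i$ be fixed vectors, and let $U=\sum_i\varepsilon_iK_ia_i$ with independent uniform signs $\varepsilon_i$. Suppose that, for some $b>0$,*

$$\mathbb P(\|U\|>b/\sqrt s)\le s\delta\qquad\text{for all }s\in(0,1].$$

*Then, for each $R>0$, with probability at least $1-\delta$,*

$$Z:=\sup_{\|y\|\le R}\Big|\sum_i\big(f_i(a_i^\top y)-\mathbb Ef_i(a_i^\top y)\big)\Big|\le8Rb.$$

*Proof.* The hypothesis gives $\mathbb E(\|U\|-b)_+\le\int_b^\infty\delta b^2t^{-2}\,dt=\delta b$.

We use the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). For convex nondecreasing $G:\mathbb R_+\to\mathbb R_+$, a bounded set $\mathcal T$, and $1$-Lipschitz functions $\varphi_i$ vanishing at zero, it states that

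$$\mathbb EG\Big(\tfrac12\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_i\varphi_i(t_i)\Big|\Big)\le\mathbb EG\Big(\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_it_i\Big|\Big).$$

Let $F(t)=(t-4Rb)_+$. We first symmetrize. We then apply contraction conditionally on the pairs $(f_i,K_i)$, with $G(t)=F(4t)$, $t_i=K_ia_i^\top y$ and $\varphi_i(t)=f_i(t/K_i)$, omitting terms with $K_i=0$. This yields

$$\mathbb EF(Z)\le\mathbb EF\Big(2\sup_{\|y\|\le R}\Big|\sum_i\varepsilon_if_i(a_i^\top y)\Big|\Big)\le\mathbb EF(4R\|U\|)\le4Rb\delta.$$

Markov's inequality gives $\mathbb P(Z>8Rb)\le\delta$. ∎
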